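# The Regret–Corruption Frontier of Gaussian Process Bandits for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit optimization of a function of bounded Reproducing Kernel Hilbert Space (RKHS) norm when an adversary with total budget $C$ perturbs the noisy observations. Bogunovic, Krause and Scarlett posed this problem in three versions, in which $C$ is known, known-or-zero, or unknown. They asked how the optimal regret depends jointly on $C$ and the horizon $T$. We answer this for every kernel and all three versions, up to factors logarithmic in $T$ and in the size of a net of the domain. The optimal regret curves form an explicit one-parameter family. Once the uncorrupted regret is fixed, a single algorithm is the most robust at all corruption levels, even against competitors tuned to the level. The unknown and known-or-zero settings are therefore equivalent. The known setting can be easier by the square root of the information gain, and this factor is tight. These results follow from a characterization of the regret bounds that are simultaneously achievable on a list of convex reward classes with corruption budgets.

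## 1 Introduction

Gaussian process (GP) methods make bandit optimization on large domains possible by letting each observation inform many actions [2]. Without corruptions, the problem is now understood kernel by kernel. The optimal regret is $\sqrt{T\gamma_T}$ up to logarithmic factors, where $\gamma_T$ is the maximum information gain [3, 4].

The same correlations let an adversary mislead the player about many actions at once. Bogunovic, Krause and Scarlett [1] formalized this with an adversary of total budget $C$, and proved bounds in which $C$ multiplies the uncorrupted regret. They left the optimal joint dependence on $C$ and $T$ open. They also used different algorithms for known, known-or-zero and unknown $C$, which raises the question of whether these settings differ in difficulty.

In this paper, we settle both questions for every kernel. We define a quantity $\Gamma(r,C)$ through an experimental design problem faced by a player who *already knows* the function and only has to confirm its maximum. Up to logarithmic factors, we prove the following.

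- **The frontier.** The regret of any algorithm, as a function of $C$, lies above one of the curves $\Gamma(r,\cdot)$. Each curve is attained without knowledge of $C$ (Theorem 11). For known $C$, the minimax regret is $\inf_r\Gamma(r,C)$ (Theorem 8).
- **Unknown equals known-or-zero.** A nondecreasing curve $\phi$ is achievable as soon as each pair $(\phi(0),\phi(C))$ is achievable by its own algorithm (Theorem 11).
- **Known is easier.** For some kernels, every algorithm loses a factor $\sqrt{\gamma_T}$ at one of two corruption levels. No kernel forces a larger loss (Theorems 10 and 11).

**Related work on GP optimization.** For known $C$ and an adversary that sees the chosen action, [5] obtains regret $\tilde O(\sqrt{T\gamma_T}+C\gamma_T^{3/2})$. Lower bounds for deterministic algorithms under the squared exponential (SE) and Matérn kernels appear in [6]. For a time-invariant perturbation of size $\varepsilon$, [7] pays $\varepsilon T\sqrt{\gamma_T}$, and [8] removes the factor $\sqrt{\gamma_T}$ under local eigendecay assumptions. Adversarial kernel bandits [9, 10] require each round's reward function to lie in the RKHS, which a corrupted function need not. None of these works determines the optimal corrupted regret of an arbitrary given kernel.

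**Related work on corrupted bandits.** The finite-arm problem was introduced in [11], and additive dependence on $C$ was obtained in [12]. For linear bandits, [13] proves a bound of $\tilde O(d\sqrt T+\sqrt d\,C)$, which is tight for the worst action set [14]. The reduction of [15] removes knowledge of $C$ from bounds that are affine in $C$. Theorem 10 shows that no such lossless reduction exists for the optimal bounds of a fixed kernel.

**Related work on adaptation and complexity measures.** For one uncorrupted convex class, the decision-estimation coefficient (DEC) characterizes regret up to logarithms of the number of actions, under regularity conditions [16, 17, 18]. See [19] for an extension to contaminated observations. Pareto frontiers for adaptation have been found for particular families of classes [20, 21, 22]. Our modulus $\omega$ is a two-class relative of the constrained DEC [17], and plays the role that the between-class modulus of Cai and Low [23] plays in estimation.

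Our algorithm borrows several ideas:

- defensive forecasting [24], in its randomized form [25, 26], and responding to forecasts [27];
- verification in structured bandits [28], and linear tests between convex sets [29];
- diluting corruption by subsampling [11, 1];
- carrying a distribution from one epoch to the next [20], and discarding models that break their promises [30].

**Outline.** Section 2 states the problem, and Section 3 gives the general theorem. Sections 4, 5 and 6 treat the known, known-or-zero and unknown settings. Proofs not given in the text are in the supplementary material.

## 2 Problem Statement

We use the model of [1], with the norm bound, range and noise level set to one. The domain $D$ has $N$ points, and $T\ge2$. Appendix I reduces continuous domains to this case, with $\log N=O(d\log T)$ for any Hölder continuous kernel on $[0,1]^d$.

The unknown function is $f:D\to[-1,1]$. In each round $t=1,\dots,T$:

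- The player chooses a distribution $\Phi_t$ on $D$.
- The adversary, knowing $f$, $\Phi_t$ and the entire past, chooses $c_t:D\to[-1,1]$.
- The player draws $x_t\sim\Phi_t$ and observes $\tilde y_t=f(x_t)+c_t(x_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,1)$.

The adversary has *budget* $C$ if $\sum_t\|c_t\|_\infty\le C$ always holds.

We call a distribution $\pi$ on $D$ a *design*. For functions $g,h$ on $D$, write
$$g^*=\max_xg(x),\quad \Delta_g=g^*-g,\quad g(\pi)=\sum_x\pi(x)g(x),\quad \langle g,h\rangle_\pi=\sum_x\pi(x)g(x)h(x).$$
Let $\|g\|_\pi^2=\langle g,g\rangle_\pi$ and $\|g\|_{1,\pi}=\sum_x\pi(x)|g(x)|$.

The regret is $R_T=\sum_t\Delta_f(x_t)$. For an algorithm $\mathcal A$, let $R(\mathcal A;F,C)$ be the supremum of $\mathbb E R_T$ over $f\in F$ and adversaries with budget $C$.

The kernel satisfies $k(x,x)\le1$, and $F_k$ is the unit ball of its RKHS. We abbreviate $R(\mathcal A;C)=R(\mathcal A;F_k,C)$ for $C\in\{0,1,\dots,T\}$. With $k_x=k(x,\cdot)$, set $\rho=\max_{x,x'}\|k_x-k_{x'}\|_k\le2$. We assume $\rho>0$, since otherwise every $f\in F_k$ is constant.

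In the *known* setting we minimize $R(\mathcal A;C)$ for one $C$, and we write $R^*(C)$ for the infimum. The *known-or-zero* setting concerns the pair $(R(\mathcal A;0),R(\mathcal A;C))$. The *unknown* setting concerns the whole curve $R(\mathcal A;\cdot)$.

### 2.1 A robust confidence width

The standard analysis uses the GP posterior standard deviation and $\gamma_T=\max_{x_1,\dots,x_T}\frac12\ln\det(I+[k(x_s,x_t)]_{s,t})$. We replace the standard deviation as follows. For $n\le T$, a design $\pi$, and $\varepsilon=\min\{1,C/n\}$, let
$$W_{n,\pi,C}(x)=\max\big\{u(x):\ u\in F_k,\ \|e\|_\infty\le\varepsilon,\ n\|u+e\|_\pi^2\le1\big\}. \tag{1}$$
By the minimax theorem, this equals
$$\inf_{a:D\to\mathbb R}\Big\{\Big\|k_x-\sum_y\pi(y)a(y)k_y\Big\|_k+\frac{\|a\|_\pi}{\sqrt n}+\varepsilon\|a\|_{1,\pi}\Big\},$$
which is the least sum of bias, noise and corruption errors of a linear estimate of $f(x)$. The proofs use only (1). For $r\ge0$, define
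$$\Psi(r,C)=\max_{n\le T}\ \sup_{g\in F_k}\ \inf_{\pi:\,n\Delta_g(\pi)\le r}\ \max_{x\in D}\ n\big[W_{n,\pi,C}(x)-\Delta_g(x)\big], \tag{2}$$
$$\Gamma(r,C)=r+C+\sqrt T+\Psi(r,C). \tag{3}$$

In (2), a player who knows $g$ spends regret $r$ on a fixed design, aiming to push every upper confidence bound $g(x)+W(x)$ down to $g^*$. The definition involves no learning and no adaptive adversary. The function $\Psi$ is nonnegative, nonincreasing in $r$, and nondecreasing in $C$.

## 3 Learning from Certificates

A *model* is a pair $E=(F,C)$, where $F\subseteq[-1,1]^D$ is nonempty, compact and convex, and $C\ge0$. Let
$$E[n]=\{f+e:\ f\in F,\ \|e\|_\infty\le\min\{1,C/n\}\}\subseteq[-2,2]^D.$$
These are mean functions that the model can imitate for $n$ rounds. For a second model $E'=(F',C')$, define
$$\mathrm{gain}_n(g,\pi;E')=\sup\big\{n(h^*-g^*)_+:\ h\in E'[n],\ n\|h-g\|_\pi^2\le1\big\},$$
with $\sup\emptyset=0$. For $\kappa\ge0$, set
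$$\omega(E,E';\kappa)=\max_{n\le T}\ \sup_{g\in E[n]}\ \inf_{\pi:\,n\Delta_g(\pi)\le\kappa}\mathrm{gain}_n(g,\pi;E'). \tag{4}$$
A design with small gain is a *certificate* for $g$: no function in $E'[n]$ that resembles $g$ under the design has a much higher maximum. Good algorithms yield certificates.

**Lemma 1.** *If $R(\mathcal A;F,C)\le r$ and $R(\mathcal A;F',C')\le s$, then $\omega(E,E';r+2C)\le4s+8C'+4\sqrt T$.*

The difficulty is the converse. A certificate depends on $g$, and the player cannot afford to estimate $f$ accurately. We instead draw random *forecasts* $g$ and play their certificates. The forecasts need not be close to $f$. They only have to pass the tests that their own certificates prescribe.

**Parameters.** We are given $M$ models and $\delta\in(0,1)$. Set
$$\eta=\tfrac1{128},\qquad J=3+\lceil\log_2T\rceil,\qquad \ell=\lceil\ln(400MNJ^2T/\delta)\rceil,\qquad L=2^{12}J\ell .$$
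The subroutine Verify takes models $E,E'$, a cost $\kappa$, a scale $n\le T$ and a fallback design $p$. Let $m=Ln$ and $\mathcal V=\{-2,-2+\frac1n,\dots,2\}$. For each $g\in E[n]$, fix a design $\pi_g$ with
$$n\Delta_g(\pi_g)\le\kappa,\qquad \mathrm{gain}_n(g,\pi_g;E')<\omega(E,E';\kappa)+1. \tag{5}$$
The gain is upper semicontinuous in $(g,\pi)$, and rational designs are dense in the feasible set. Taking the first suitable rational design in a fixed enumeration therefore makes this choice measurable.

**Tests.** A test $z$ assigns two functions $a_{z,g},a'_{z,g}:D\to\mathbb R$ to each forecast $g$. The set $Z$ of tests has three kinds of members.

1. The *cost test* has $a=-\eta/\sqrt n$ and $a'=\eta/\sqrt n$.
2. The *value test* $v\in\mathcal V$ has $a=-(\eta/\sqrt n)\mathbf 1\{g^*\ge v\}$ and $a'=0$.
3. The *peak test* $(x,v,b)\in D\times\mathcal V\times\{0,\dots,J-1\}$ has $a'=0$. Let $H_{x,v}=\{h\in E'[n]:h(x)\ge v\}$. If this set is nonempty, let $\bar h$ be a point of it nearest to $g$ in $\|\cdot\|_{\pi_g}$. If moreover $n\|\bar h-g\|_{\pi_g}^2>1$, put
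$$\bar a=\frac{\eta\,(\bar h-g)}{n\|\bar h-g\|^2_{\pi_g}},\qquad \tau_b=\frac{2^b\eta}{4n}.$$
The test is *active* at $g$ if $\bar a$ is defined and $\tau_b\le\|\bar a\|_{1,\pi_g}<2\tau_b$. It uses $a=\bar a$ when active, and $a=0$ otherwise.

Forecasts come from the following known fact [25, 26], in which $\langle\cdot,\cdot\rangle$ is the Euclidean inner product.

**Lemma 2.** *Let $G\subseteq[-2,2]^D$ be nonempty, compact and convex, and let $V:G\to\mathbb R^D$ satisfy $\|V(g)\|_1\le1$. Then some finitely supported distribution $P$ on $G$ has $\mathbb E_{g\sim P}\langle V(g),u-g\rangle\le1/m$ for all $u\in G$.*

---

**Algorithm 1: Verify$(E,E',\kappa,n,p)$**

Set $K_z=1$ for all $z\in Z$, and $\theta_1=\frac1{4n}$. For $t=1,\dots,m$:

1. Let $q_z=K_z/\sum_{z'}K_{z'}$ and $V_t(g)=\frac12\sum_zq_z\,(a_{z,g}\pi_g+a'_{z,g}p)$, with pointwise products.
2. Obtain $P_t$ from Lemma 2, applied to $E[n]$ and $V_t$.
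3. Let $\lambda_t=\|\mathbb E_{g\sim P_t}V_t(g)\|_1$ and $\alpha_t=\min\{1,\theta_t/\lambda_t\}$, with $\alpha_t=1$ if $\lambda_t=0$. Set $\theta_{t+1}=\theta_t+\alpha_t\lambda_t/(4n)$.
4. Draw $g\sim P_t$, and choose the query and the stakes $A_{z,t}$ as follows.
   - With probability $\alpha_t/2$, draw $x_t\sim\pi_g$ and set $A_{z,t}=a_{z,g}(x_t)$.
   - With probability $\alpha_t/2$, draw $x_t\sim p$ and set $A_{z,t}=a'_{z,g}(x_t)$.
   - Otherwise, draw $x_t\sim p$ and set $A_{z,t}=0$.
5. Observe $\tilde y_t$, and multiply each $K_z$ by $\exp\big(A_{z,t}(\tilde y_t-g(x_t))-17A_{z,t}^2\big)$.
6. If $\sum_zK_z>e^\ell$, stop and **reject**.

Let $\mu(v)=\sum_t\alpha_tP_t(g^*\ge v)$. **Return** the largest $\hat v\in\mathcal V$ with $\mu(\hat v)\ge m/2$, together with the design
$$\hat p=\frac1{\mu(\hat v)}\sum_t\alpha_t\,\mathbb E_{g\sim P_t}\big[\mathbf 1\{g^*\ge\hat v\}\,\pi_g\big].$$

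---

Step 4 is a single joint draw, made after the adversary commits to $c_t$. The law of $x_t$ is
$$\Phi_t=\tfrac{\alpha_t}2\,\mathbb E_{g\sim P_t}\pi_g+(1-\tfrac{\alpha_t}2)\,p.$$

The number $\lambda_t$ measures how sensitive round $t$ is to corruption. Step 3 subsamples any round that is much more sensitive than the earlier rounds can pay for. This lets certificates against constant perturbations withstand an adversary that concentrates its budget in time.

---

**Algorithm 2: Forecast-and-Verify**

The input is a list of models $E_j=(F_j,C_j)$, $j\le M$, with costs $0\le\kappa_1\le\dots\le\kappa_M$. Start from any design $p$. For epochs $n=1,2,4,\dots$, until $T$ queries have been made:

1. Set $i=1$.
2. For $j=1,\dots,M$: while $i\le j$ and a fresh run of Verify$(E_i,E_j,\kappa_i,n,p)$ rejects, increase $i$ by one.
3. Among the pairs returned in this epoch, take one with the largest $\hat v$, and replace $p$ by its $\hat p$. If none was returned, play $p$ in all remaining rounds.

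---

### 3.1 Analysis

**Lemma 3.** *Let $f\in[-1,1]^D$, and let the adversary have budget $\bar C$. Given the past, with probability at least $1-\delta/(4MJ)$, a run of Verify satisfies all of the following.*

1. *Over every prefix of the run, $\sum_t(f(p)-f(\Phi_t))\le\bar C+L(\kappa+\sqrt n)$.*
2. *If $f\in F$ and $\bar C\le4C$, the run does not reject.*
3. *If the run returns, then $f(\hat p)\ge\hat v-(\kappa+\bar C+\sqrt n)/n$.*
4. *If the run returns, $f\in F'$ and $\bar C\le4C'$, then $\hat v\ge f^*-(\omega(E,E';\kappa)+C'+3)/n$.*

Parts 1, 3 and 4 do not require the forecasting model $E$ to be correct. The player can therefore try cheap models first. Each is either refuted at its own low cost, or good enough to optimize $f$.

**Theorem 4.** *For every $j$, every $f\in F_j$ and every adversary with budget $4C_j$, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$R_T=O\Big(M\log^2T\,\log\tfrac{MNT}\delta\Big)\cdot\Big(\kappa_j+C_j+\sqrt T+\max_{i\le j}\omega(E_i,E_j;\kappa_i)\Big).$$
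*The implied constant is absolute.*

Lemma 1, and Theorem 4 with $\kappa_i=3r_i$ and $\delta=1/T$, give a characterization of adaptation.

**Corollary 5.** *Let $r_1\le\dots\le r_M$ satisfy $r_j\ge C_j+\sqrt T$. Each statement below implies the next.*

1. *For each pair $i\le j$, some algorithm has expected regret at most $r_i$ on $E_i$ and at most $r_j$ on $E_j$.*
2. *For each pair $i\le j$, we have $\omega(E_i,E_j;3r_i)\le12r_j$.*
3. *One algorithm has expected regret $O(M\log^2T\log(MNT))\,r_j$ on every $E_j$.*

The classes need not be nested or symmetric. For example, they may be balls of different kernels, with different budgets.

## 4 Known Corruption Setting

For an RKHS ball, $\omega$ reduces to $\Psi$.

**Lemma 6.** *For $r\ge0$ and $0\le C'\le C$,*
$$\Psi(2r,C)\le2\,\omega\big((F_k,0),(F_k,C);r\big)+C,$$
$$\omega\big((F_k,C'),(F_k,C);\,2r+2C'\big)\le2\Psi(r,C)+2C.$$

The first inequality gives the lower bound that we use in all three settings.

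**Lemma 7.** *Every algorithm satisfies $R(\mathcal A;C)\ge\rho\max\{C/2,\sqrt T/8\}$. If $R(\mathcal A;0)\le r/2$, then for every $C$,*
$$\Gamma(r,C)\le r+\frac{124}\rho R(\mathcal A;C). \tag{6}$$
*In particular, for $r=2R(\mathcal A;0)$, we have $R(\mathcal A;C)\ge\frac\rho{128}\Gamma(r,C)$ for every $C$.*

From now on, $\Lambda$ denotes a sufficiently large absolute constant times $\log^3T\cdot\log(NT)$.

**Theorem 8.** *For every kernel and every $C$,*
$$\frac\rho{128}\inf_{r\ge0}\Gamma(r,C)\ \le\ R^*(C)\ \le\ \Lambda\inf_{r\ge0}\Gamma(r,C).$$

*Proof.* The lower bound is Lemma 7. For the upper bound, apply Theorem 4 and Lemma 6 to the single model $(F_k,C)$, with cost $2r+2C$ and $\delta=1/T$. ∎

Upper bounds can now be proved by exhibiting designs. For example, the next lemma gives the rate $\tilde O((\sqrt T+C)\sqrt{1+\gamma_T})$, the kernel analogue of the rate in [13].

**Lemma 9.** *For every kernel, $\Psi(11\sqrt{T\gamma_T},C)\le\sqrt{3\gamma_T}\,(3\sqrt T+C)$.*

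## 5 Known-or-Zero Corruption Setting

Apply Theorem 4 to $(F_k,0)$ and $(F_k,C)$, with costs $2r$ and $2r+2C$. By Lemma 6, the regret is at most $\Lambda\Gamma(r,0)$ without corruption and at most $\Lambda\Gamma(r,C)$ with budget $C$. By Lemma 7, these pairs describe the entire trade-off up to a factor $O(\Lambda/\rho)$.

The best $r$ can depend on $C$. Under corruption it may be worth querying poor actions whose information is hard to falsify, whereas without corruption those queries are wasted. The resulting conflict can be polynomially large.

**Theorem 10.** *Let $d$ be sufficiently large, $T=d^{12}$ and $C=d^8$. There is a linear kernel on $T+d+1$ points, with $\rho\ge\frac12$ and $\gamma_T=\tilde\Theta(d)$, such that*
$$R^*(0)=\tilde O(d^{6.5}),\qquad R^*(C)=\tilde O(d^8),$$
*but every algorithm with $R(\mathcal A;0)\le d^7$ has $R(\mathcal A;C)=\tilde\Omega(d^{8.5})$. Thus every algorithm is suboptimal by a factor $\tilde\Omega(\sqrt{\gamma_T})$ at one of the two levels.*

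Here tildes hide powers of $\log d$.

## 6 Unknown Corruption Setting

One might expect further conflicts between two positive corruption levels. The second inequality of Lemma 6 rules them out, because certificates for uncorrupted functions serve every pair of levels. This gives our main result.

**Theorem 11.** *For every kernel and every $r\ge0$, there is an algorithm $\mathcal A_r$, which is not given $C$, such that*
$$R(\mathcal A_r;C)\le\Lambda\,\Gamma(r,C)\qquad\text{for all }C\in\{0,\dots,T\}. \tag{7}$$
*These algorithms have the following properties.*

1. ***They dominate all algorithms.*** *For any $\mathcal A$, the choice $r=2R(\mathcal A;0)$ gives, for all $C$,*
$$R(\mathcal A_r;C)\le\frac{128\Lambda}\rho R(\mathcal A;C).$$
2. ***Unknown equals known-or-zero.*** *Let $\phi$ be nondecreasing. Suppose that for each $C$ there is an algorithm $\mathcal B_C$ with $R(\mathcal B_C;0)\le\phi(0)$ and $R(\mathcal B_C;C)\le\phi(C)$. Then $r=2\phi(0)$ gives, for all $C$,*
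$$R(\mathcal A_r;C)\le\frac{128\Lambda}\rho\phi(C).$$
3. ***Theorem 10 is the worst case.*** *The choice $r=11\sqrt{T\gamma_T}$ gives, for all $C$,*
$$R(\mathcal A_r;C)=O\big(\Lambda\sqrt{1+\gamma_T}/\rho\big)\,R^*(C).$$

*Proof.* Let $M=\lfloor\log_2T\rfloor+2$, $C_1=0$, and $C_j=2^{j-2}$ for $j\ge2$. Run Algorithm 2 on the models $(F_k,C_j)$, with $\kappa_j=2r+2C_j$ and $\delta=1/T$. Given $C$, pick $j$ with $C_j\le C\le2C_j$. By Lemma 6, the last factor in Theorem 4 is at most
$$2r+5C_j+\sqrt T+2\Psi(r,C_j)\le5\Gamma(r,C).$$
The failure event adds at most $2$ to the expected regret, so (7) holds.

Part 1 follows from the last claim of Lemma 7. For part 2, apply (6) to $\mathcal B_C$ and use $r\le2\phi(C)\le4\phi(C)/\rho$. Part 3 combines Lemma 9 with the first claim of Lemma 7. ∎

A most robust algorithm also exists beyond RKHS balls.

**Corollary 12.** *For every nonempty compact convex $F\subseteq[-1,1]^D$ and every $r\ge0$, there is an algorithm $\mathcal A$ such that*
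$$R(\mathcal A;F,C)\le\Lambda\big(r+C+\sqrt T+R(\mathcal B;F,C)\big)$$
*for all $C\in\{0,\dots,T\}$ and all algorithms $\mathcal B$ with $R(\mathcal B;F,0)\le r$.*

## 7 Conclusion

We have determined, for every kernel and up to logarithmic factors, the joint dependence of the regret on the horizon and the corruption level. The player has only one real choice, namely how much regret to accept when there is no corruption.

The results have three limitations. We have not optimized the logarithms, although some dependence on $\log N$ is needed in (7): linear bandits on the ball have regret $\Omega(d\sqrt T)$ [31, Ch. 24], while Lemma 9 gives $\inf_r\Gamma(r,0)=\tilde O(\sqrt{dT})$. Algorithm 1 works in $\mathbb R^D$ and assumes that its optimization problems are solved exactly, so our guarantees are statistical. Finally, the kernel in Theorem 10 is built for the purpose, and it would be useful to know whether kernels used in practice show the same separation.

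# Supplementary Material

## A Proof of Lemma 1 (Algorithms Yield Certificates)

Fix $n\le T$ and $g=f+e\in E[n]$. The adversary that plays $c_t=e$ for $t\le n$, and zero afterwards, has budget $C$. During the first $n$ rounds, the observations have mean function $g$. Let $\mathbb P_g$ be the law of those rounds, and set $\pi(x)=\frac1n\sum_{t\le n}\mathbb P_g(x_t=x)$.

We have $\Delta_g\le\Delta_f+2C/n$ pointwise, and later rounds contribute nonnegative regret. Hence $n\Delta_g(\pi)\le r+2C$.

Now take $h\in E'[n]$ with $n\|h-g\|_\pi^2\le1$. The same argument gives $\mathbb E_h\sum_{t\le n}\Delta_h(x_t)\le s+2C'$. By the chain rule,
$$\mathrm{KL}(\mathbb P_g\|\mathbb P_h)=\tfrac n2\|h-g\|_\pi^2\le\tfrac12 ,$$
so the total variation distance is at most $\frac12$ by Pinsker's inequality.

Let $X=\sum_{t\le n}|h-g|(x_t)$. Then $\mathbb E_gX\le n\|h-g\|_\pi\le\sqrt n$. By Markov's inequality, the event $X\le4\sqrt n$ has probability at least $\frac34$ under $\mathbb P_g$, and hence at least $\frac14$ under $\mathbb P_h$. Since $\Delta_h\ge0$ and $\Delta_h\ge h^*-g^*-|h-g|$ pointwise,
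$$s+2C'\ge\tfrac14\big(n(h^*-g^*)-4\sqrt n\big).$$
Rearranging proves the lemma. ∎

## B Proof of Lemma 2 (Existence of Forecasts)

Start from any $g_1\in G$, and let $g_{i+1}$ be the Euclidean projection of $g_i+V(g_i)/m$ onto $G$. For $u\in G$, since projections are nonexpansive and $\|V(g_i)\|_2\le1$,
$$\|g_{i+1}-u\|_2^2\le\|g_i-u\|_2^2-\tfrac2m\langle V(g_i),u-g_i\rangle+\tfrac1{m^2}.$$
Sum over $i\le I=16Nm^2$ and use $\|g_1-u\|_2^2\le16N$ to obtain
$$\frac1I\sum_{i\le I}\langle V(g_i),u-g_i\rangle\le\frac{8Nm}I+\frac1{2m}=\frac1m .$$
Take $P$ to be the empirical distribution of $g_1,\dots,g_I$. ∎

## C Proof of Lemma 3 (Guarantees of Verify)

Time is counted from the start of the run. We write $\mathbb E_t$ for expectation given the past and $c_t$, and $\mathbb E_g$ for expectation over $g\sim P_t$. Note that $64\eta^2=\eta/2$.

### C.1 Deterministic facts

Suppose that $\bar a$ is defined for $(x,v)$ at $g$. The set $H_{x,v}$ is convex, so $\langle\bar h-g,h-\bar h\rangle_{\pi_g}\ge0$ for all $h\in H_{x,v}$. Together with $n\|\bar h-g\|^2_{\pi_g}>1$, this gives
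$$\langle\bar a,h-g\rangle_{\pi_g}\ge\frac\eta n\ \ \text{for all }h\in H_{x,v},\qquad\|\bar a\|_{\pi_g}^2\le\frac{\eta^2}n,\qquad\|\bar a\|_\infty\le4\eta. \tag{8}$$
Since $|h-g|\le4$, it follows that $\eta/(4n)\le\|\bar a\|_{1,\pi_g}\le\eta/\sqrt n$. As $4\sqrt n<2^J$, exactly one of the tests $(x,v,b)$ is then active.

All stakes are at most $\frac1{32}$ in absolute value. Hence $\|V_t(g)\|_1\le1$, as Lemma 2 requires, and $\lambda_t\le1$.

In a round with $\alpha_t<1$, we have $\theta_t<\lambda_t\le1$ and $\theta_{t+1}=(1+\frac1{4n})\theta_t$. The sequence $\theta_t$ is nondecreasing and starts at $\frac1{4n}$. There are therefore at most $1+5n\ln(4n)\le6nJ\le m/4$ such rounds. A completed run thus has
$$\mu(-2)=\sum_t\alpha_t\ge\tfrac34m, \tag{9}$$
so $\hat v$ is well defined.

### C.2 Concentration

Let $\beta_t=(f+c_t-g)(x_t)\in[-4,4]$, where $g$ is the forecast drawn in round $t$. Writing $A=A_{z,t}$, the increment of $\ln K_z$ is $X=A(\beta_t+\xi_t)-17A^2$. Integrating over $\xi_t$ gives
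$$\mathbb E_\xi e^{X}=e^{A\beta_t-16.5A^2}\le e^{A\beta_t-(A\beta_t)^2}\le1+A\beta_t, \tag{10}$$
$$\mathbb E_\xi e^{-X}=e^{-A\beta_t+17.5A^2}\le1-A\beta_t+64A^2. \tag{11}$$
In (10) we used $e^{y-y^2}\le1+y$ for $y\ge-\frac12$. In (11), the exponent $y$ satisfies $|y|\le5|A|\le1$, and we used $e^y\le1+y+y^2$.

Let $K_{z,t}$ be the value of $K_z$ after round $t$, and define
$$Y_{z,t'}=\sum_{t\le t'}\mathbb E_t\big[A_{z,t}\beta_t-64A_{z,t}^2\big].$$
By (11), $e^{Y_{z,t}}/K_{z,t}$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, except with probability $|Z|e^{-\ell}$, we have $Y_{z,t}\le\ln K_{z,t}+\ell$ for all $z$ and $t$. On this event,
$$Y_{z,t}\le2\ell\quad\text{for all $z$, and all $t$ such that the run has not rejected by the end of round $t$.} \tag{12}$$

We show below that part 2 fails with probability at most $|Z|e^{2-\ell}$, and that parts 1, 3 and 4 follow from (12). Since $|Z|=1+(4n+1)(1+NJ)\le11NJT$, the total failure probability is at most $99NJTe^{-\ell}\le\delta/(4MJ)$.

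### C.3 The cost of a run (part 1)

For the cost test,
$$\mathbb E_t[A\beta_t]=\frac{\alpha_t\eta}{2\sqrt n}\,\mathbb E_g\big[(f+c_t-g)(p)-(f+c_t-g)(\pi_g)\big].$$
By (5), $g(\pi_g)-g(p)\ge-\kappa/n$. Also, $f(p)-f(\Phi_t)=\frac{\alpha_t}2\mathbb E_g[f(p)-f(\pi_g)]$ and $64\,\mathbb E_tA^2\le\eta/(2n)$. Hence
$$\mathbb E_t[A\beta_t-64A^2]\ge\frac\eta{\sqrt n}\Big(f(p)-f(\Phi_t)-\|c_t\|_\infty-\frac\kappa{2n}-\frac1{2\sqrt n}\Big).$$
Sum over a prefix without rejection, which has at most $Ln$ rounds, and apply (12):
$$\sum_t\big(f(p)-f(\Phi_t)\big)\le\bar C+\tfrac L2(\kappa+\sqrt n)+256\ell\sqrt n .$$
A rejecting round adds at most $1$. Since $256\ell+1\le L/2$, part 1 follows.

### C.4 A correct model is not rejected (part 2)

Let $\varepsilon=\min\{1,C/n\}$ and $U_t=\sum_zK_{z,t}$. By (10), $\mathbb E_tU_t\le(1+\zeta_t)U_{t-1}$, where
$$\zeta_t=\sum_zq_z\,\mathbb E_t[A_{z,t}\beta_t]=\alpha_t\,\mathbb E_g\langle V_t(g),f+c_t-g\rangle .$$
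The function $u=f+\varepsilon\,\mathrm{sign}(\mathbb E_gV_t(g))$ belongs to $E[n]$. Lemma 2 therefore gives $\mathbb E_g\langle V_t(g),f-g\rangle\le1/m-\varepsilon\lambda_t$. Since $c_t$ does not depend on the draw of $g$,
$$\zeta_t\le\frac1m+\alpha_t\lambda_t\big(\|c_t\|_\infty-\varepsilon\big).$$

If $\varepsilon=1$, the last term is nonpositive. Otherwise, $\sum_t\|c_t\|_\infty\le4C=4n\varepsilon$. For $t\le t'$ we have $\alpha_t\lambda_t\le\theta_t\le\theta_{t'}$, so
$$\sum_{t\le t'}\alpha_t\lambda_t\|c_t\|_\infty\le4n\varepsilon\,\theta_{t'}=\varepsilon\Big(1+\sum_{t<t'}\alpha_t\lambda_t\Big).$$
In both cases, $\sum_{t\le t'}\zeta_t\le2$ for all $t'\le m$.

The process $U_{t'}\exp(-\sum_{t\le t'}\zeta_t)$ is a nonnegative supermartingale starting at $|Z|$. Rejection forces it above $e^{\ell-2}$, which has probability at most $|Z|e^{2-\ell}$.

### C.5 The returned level is attained (part 3)

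Write $\mu=\mu(\hat v)$. For the value test $\hat v$,
$$\mathbb E_t[A\beta_t]=\frac{\alpha_t\eta}{2\sqrt n}\,\mathbb E_g\big[\mathbf 1\{g^*\ge\hat v\}\,(g-f-c_t)(\pi_g)\big],\qquad\sum_t64\,\mathbb E_tA^2=\frac{\eta\mu}{4n}.$$
When $g^*\ge\hat v$, (5) gives $g(\pi_g)\ge\hat v-\kappa/n$. By (12) and the definition of $\hat p$,
$$\mu\Big(\hat v-\frac\kappa n-f(\hat p)\Big)\le\bar C+\frac\mu{2\sqrt n}+512\ell\sqrt n .$$
Dividing by $\mu\ge Ln/2\ge1024\ell n$ proves part 3.

### C.6 The returned level is nearly optimal (part 4)

Write $\omega=\omega(E,E';\kappa)$ and $\varepsilon'=\min\{1,C'/n\}$. Let $x^*$ maximize $f$, and let $v$ be the largest point of $\mathcal V$ with $v\le f^*-\varepsilon'$. Then $f+e\in H_{x^*,v}$ whenever $\|e\|_\infty\le\varepsilon'$.

Call a forecast $g$ *low* if $g^*<v-(\omega+1)/n$. For such $g$, every $h\in H_{x^*,v}$ has $n(h^*-g^*)>\omega+1$, and therefore $n\|h-g\|_{\pi_g}^2>1$ by (5). So some test $(x^*,v,b)$ is active at $g$.

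Fix $b$, let $z=(x^*,v,b)$, and put $\mu_b=\sum_t\alpha_tP_t(z\text{ is active at }g)$. When $z$ is active, apply (8) with $h=f-\varepsilon'\,\mathrm{sign}(\bar a)$ to get
$$\langle\bar a,f+c_t-g\rangle_{\pi_g}-64\|\bar a\|_{\pi_g}^2\ge\frac\eta{2n}+\|\bar a\|_{1,\pi_g}\big(\varepsilon'-\|c_t\|_\infty\big).$$
Hence
$$2Y_{z,m}\ge\frac{\eta\mu_b}{2n}+\sum_t\alpha_t\,\mathbb E_g\Big[\mathbf 1\{z\text{ active}\}\,\|\bar a\|_{1,\pi_g}\big(\varepsilon'-\|c_t\|_\infty\big)\Big].$$

If $\varepsilon'=1$, the last sum is nonnegative. Otherwise, $\sum_t\|c_t\|_\infty\le4n\varepsilon'$ and $\tau_b\le\|\bar a\|_{1,\pi_g}<2\tau_b$, so the sum is at least $\tau_b\varepsilon'(\mu_b-8n)$. By (12), either $\mu_b\le8n$ or $\eta\mu_b/(2n)\le4\ell$. In both cases, $\mu_b\le1024\ell n$.

Summing over $b$ gives
$$\sum_t\alpha_tP_t(g\text{ is low})\le1024J\ell n=m/4.$$
By (9), the forecasts with $g^*\ge v-(\omega+1)/n$ have total weight at least $m/2$. Rounding this threshold down to $\mathcal V$ shows that $\hat v\ge v-(\omega+2)/n$. If the threshold is below $-2$, the same inequality is trivial. Finally, $v\ge f^*-(C'+1)/n$, which proves part 4. ∎

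## D Proof of Theorem 4 (Regret Bound for a List of Models)

An epoch with $n\ge2$ starts only after a completed run of length $Ln/2\ge n$. Hence $n\le T$ in every epoch, and there are at most $J$ epochs. Each epoch has at most $M$ rejecting runs and at most $M$ other runs. So, with probability at least $1-\delta/2$, Lemma 3 holds for all runs, with $\bar C=4C_j$. We work on this event, and write
$$S=\kappa_j+C_j+\sqrt T+\max_{i\le j}\omega(E_i,E_j;\kappa_i).$$

By part 2 of the lemma, no run whose first argument is $E_j$ rejects. The pointer $i$ therefore never exceeds $j$, and every run has cost $\kappa_i\le\kappa_j$. Moreover, every completed epoch contains a returning run whose second argument is $E_j$.

Apply part 4 to that run, and part 3 to the run with the largest $\hat v$. The design $p$ selected at the end of epoch $n$ satisfies
$$\Delta_f(p)\le\frac{\max_{i\le j}\omega(E_i,E_j;\kappa_i)+C_j+3+\kappa_j+4C_j+\sqrt n}n\le\frac{5S}n .$$
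The design used *during* epoch $n$ thus has $\Delta_f(p)\le10S/n$. This is also true for $n=1$, since $\Delta_f\le2$.

By part 1, each run, including one cut short by the horizon, contributes at most
$$Ln\cdot\frac{10S}n+4C_j+L(\kappa_j+\sqrt T)\le11LS$$
to $\sum_t\Delta_f(\Phi_t)$. The total over all runs is at most $22MJLS$.

By the Azuma–Hoeffding inequality, $R_T\le\sum_t\Delta_f(\Phi_t)+\sqrt{2T\ln(2/\delta)}$ with probability at least $1-\delta/2$. Hence $R_T\le23MJLS$ with probability at least $1-\delta$. Finally, $JL=O(\log^2T\log(MNT/\delta))$. ∎

## E Proofs of Lemmas 6 and 7 (Specializing to the RKHS Ball)

**Lemma 6, first inequality.** Fix $n$, and write $W=W_{n,\pi,C}$ and $\varepsilon=\min\{1,C/n\}$. Let $g\in F_k$. The conditions $n\Delta_g(\pi)\le2r$ and $n\Delta_{g/2}(\pi)\le r$ are equivalent.

For such a $\pi$ and any $x$, let $(u,e)$ attain $W(x)$, and put $h=(g+u+e)/2$. Then $h\in(F_k,C)[n]$ and $n\|h-g/2\|_\pi^2\le1$. Moreover,
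$$h^*-(g/2)^*\ge\tfrac12\big(W(x)-\Delta_g(x)-\varepsilon\big).$$
Hence $\max_xn[W(x)-\Delta_g(x)]\le2\,\mathrm{gain}_n(g/2,\pi;(F_k,C))+C$. Take the infimum over $\pi$, and then the supremum over $g$ and $n$.

**Lemma 6, second inequality.** Let $g=g_0+e_0\in(F_k,C')[n]$. Any design with $n\Delta_{g_0/2}(\pi)\le r$ has $n\Delta_g(\pi)\le2r+2C'$.

Suppose that $h=h_0+e_1\in(F_k,C)[n]$ and $n\|h-g\|_\pi^2\le1$. Then the pair $u=(h_0-g_0)/2$, $e=(e_1-e_0)/2$ is feasible in (1). So, for all $x$,
$$h(x)-g^*\le h_0(x)-g_0^*+2\varepsilon\le2\big[W(x)-\Delta_{g_0/2}(x)\big]+2\varepsilon .$$
Multiply by $n$, maximize over $x$ and $h$, and take the infimum over $\pi$. Since $g_0/2\in F_k$, the result is at most $2\Psi(r,C)+2C$. ∎

**Lemma 7.** Choose $x,x'$ attaining $\rho$, and let $u=(k_x-k_{x'})/\rho\in F_k$. Then $\Delta_u+\Delta_{-u}=\rho$ everywhere.

First take $f=\pm u$, with $c_t=-f$ for $t\le C$, as in [1]. The first $C$ rounds have the same law under both signs. The two expected regrets therefore sum to at least $\rho C$.

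Next take $f=\pm u/(2\sqrt T)$, without corruption. The KL divergence between the two laws is at most $\frac12$, and hence so is their total variation distance. On every trajectory, the two regrets sum to $\rho\sqrt T/2$. The two expected regrets therefore sum to at least $\rho\sqrt T/4$. This proves the first claim.

Now let $s=R(\mathcal A;C)$, and suppose that $R(\mathcal A;0)\le r/2$. Lemmas 1 and 6 give $\Psi(r,C)\le8s+17C+8\sqrt T$. By the first claim and $\rho\le2$,
$$\Gamma(r,C)\le r+8s+18C+9\sqrt T\le r+(16+36+72)s/\rho .$$
This is (6). If $r=2R(\mathcal A;0)$, then $r\le2s\le4s/\rho$, which gives the last claim. ∎

## F Proof of Lemma 9 (A Design for Every Kernel)

Fix $n$ and $g$, and let $s=\sqrt{3\gamma_T/n}$. For $l\ge1$, let $D_l=\{x:\Delta_g(x)\le2^{l+1}s\}$.

Choose $x_1,\dots,x_n\in D_l$ greedily, each maximizing over $D_l$ the current posterior variance
$$\sigma_{t-1}^2(x)=\Big\langle k_x,\Big(I+\sum_{i<t}k_{x_i}\otimes k_{x_i}\Big)^{-1}k_x\Big\rangle_k .$$
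Let $\nu_l$ be their empirical distribution. The variances are at most $1$ and nonincreasing in $t$, and the standard determinant identity gives $\sum_t\ln(1+\sigma_{t-1}^2(x_t))\le2\gamma_T$ [2]. Hence
$$\max_{D_l}\sigma_n^2\le\frac1n\sum_t\sigma^2_{t-1}(x_t)\le\frac{2\gamma_T}{n\ln2}\le s^2.$$
By Cauchy–Schwarz, every $u\in F_k$ and $x\in D_l$ satisfy
$$u(x)\le s\big(\|u\|_k^2+n\|u\|_{\nu_l}^2\big)^{1/2}\le s\big(1+\sqrt n\,\|u\|_{\nu_l}\big).$$

Take $\pi=\sum_{l\ge1}3\cdot4^{-l}\nu_l$. Then $n\Delta_g(\pi)\le6ns\le11\sqrt{T\gamma_T}$. If $(u,e)$ is feasible in (1), then $\sqrt n\|u\|_{\nu_l}\le\sqrt n\,\varepsilon+2^l$. So $W(x)\le s(1+\sqrt n\,\varepsilon+2^l)$ on $D_l$.

Given $x$, use the least $l$ with $x\in D_l$. Either $l=1$ or $\Delta_g(x)>2^ls$. In both cases,
$$n\big[W(x)-\Delta_g(x)\big]\le ns(3+\sqrt n\,\varepsilon)\le\sqrt{3\gamma_T}\,(3\sqrt T+C).\qquad∎$$

## G Proof of Theorem 10 (Separating Known from Known-or-Zero)

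**Construction.** Suppose that $4\ln T<d\le T$, and let $\chi=2\sqrt{\ln T/d}<1$. By Hoeffding's inequality and a union bound, there is a set $\mathcal S$ of $T$ vectors in $\{\pm1\}^d$ with $|\langle s,s'\rangle|\le\chi d$ for $s\ne s'$. Such nearly orthogonal families underlie the misspecification lower bound of [14]. We add $d+1$ probing actions to them.

In $\mathbb R^{d+1}$, with standard basis $\mathbf e_0,\dots,\mathbf e_d$, let $D$ consist of
$$y_0=\mathbf e_0,\qquad y_l=\mathbf e_0+\mathbf e_l\quad(1\le l\le d),\qquad x_s=\frac1d\sum_{l=1}^ds_l\mathbf e_l\quad(s\in\mathcal S).$$
Let $k(x,x')=\langle x,x'\rangle/4$. Then $F_k=\{\langle\vartheta,\cdot\rangle:\|\vartheta\|_2\le\frac12\}$ and $\rho\ge\frac12$. Querying each of $y_1,\dots,y_d$ once shows that $\gamma_T\ge\frac d2\ln\frac54$. The rank is $d+1$, so $\gamma_T\le\frac{d+1}2\ln(1+T)$.

We claim that for all $r\ge2\sqrt{dT}$ and $C\le T$,
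$$\min\Big\{\frac T{\sqrt{2r+1}},\ \frac C\chi\Big\}\le\Psi(r,C)\le2C+2\sqrt{dT}+\frac{4T}{\sqrt r}. \tag{13}$$

**Upper bound in (13).** Fix $n$ and $g$, and set
$$\nu=\tfrac12\delta_{y_0}+\tfrac1{2d}\sum_{l\ge1}\delta_{y_l},\qquad q=\min\Big\{\frac12,\frac r{4n}\Big\},\qquad b_l=\min\Big\{\frac1{4d},\frac1{n\Delta_g(y_l)^2}\Big\}.$$
Let $\pi$ be $q\nu+\sum_{l=0}^db_l\delta_{y_l}$, with the remaining mass placed on a maximizer of $g$. Since $nb_l\Delta_g(y_l)\le\sqrt{n/(4d)}$, we have $n\Delta_g(\pi)\le2nq+\sqrt{dn}\le r$.

Let $(u,e)$ be feasible in (1). At a probing action,
$$u(y_l)\le\varepsilon+(nb_l)^{-1/2}\le\varepsilon+2\sqrt{d/n}+\Delta_g(y_l).$$
At any other action, by linearity,
$$u(x_s)=\frac1d\sum_{l\ge1}s_l\big(u(y_l)-u(y_0)\big)\le2\|u\|_{1,\nu}\le2\varepsilon+\frac2{\sqrt{nq}}=2\varepsilon+\max\Big\{\sqrt{\frac8n},\frac4{\sqrt r}\Big\}.$$
Multiplying by $n$ and using $d\ge2$ gives the upper bound.

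**Lower bound in (13).** Take $n=T$ and $g=-\frac12\langle\mathbf e_0,\cdot\rangle$. Then $\Delta_g$ equals $\frac12$ at each $y_l$ and $0$ at each $x_s$. A feasible design puts total mass at most $2r/T$ on the probing actions. It also puts mass at most $1/T$ on some $x_s$.

For this $s$, let $\tau=\min\{(2r+1)^{-1/2},\,C/(\chi T)\}$ and $u=\tau\langle\sum_ls_l\mathbf e_l,\cdot\rangle$. Since $r\ge2d$, we have $\tau\sqrt d\le\frac12$, so $u\in F_k$. Also,
$$u(x_s)=\tau,\qquad |u(y_l)|\le\tau,\qquad |u(x_{s'})|\le\tau\chi\le C/T\quad(s'\ne s).$$
Let $e=-u$ at the points $x_{s'}$ with $s'\ne s$, and $e=0$ elsewhere. Then $T\|u+e\|_\pi^2\le\tau^2(2r+1)\le1$. So $W(x_s)\ge\tau$, which gives the lower bound.

**Conclusion.** Let $T=d^{12}$ and $C=d^8$. Theorem 8 and Lemma 9 give $R^*(0)=\tilde O(d^{6.5})$. Theorem 8 and (13) with $r=d^8$ give $R^*(C)=\tilde O(d^8)$. If $R(\mathcal A;0)\le d^7$, then (6) and (13) with $r=2d^7$ give
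$$R(\mathcal A;C)\ge\frac\rho{124}\Psi(2d^7,C)\ge\frac{d^{8.5}}{496\sqrt{\ln T}}.\qquad∎$$

## H Proof of Corollary 12 (General Convex Classes)

We first show that for $0\le C'\le C$,
$$\omega\big((F,C'),(F,C);r+2C'\big)\le\omega\big((F,0),(F,2C);r\big)+8C. \tag{14}$$
If $n<2C$, every gain is at most $4n\le8C$. Otherwise, write $g=g_0+e_0$, and use a design with $n\Delta_{g_0}(\pi)\le r$. This design has $n\Delta_g(\pi)\le r+2C'$. For $h\in(F,C)[n]$, the function $h-e_0$ lies in $(F,2C)[n]$, and its distance from $g_0$ is $\|h-g\|_\pi$. Moreover, $h^*-g^*\le(h-e_0)^*-g_0^*+2C'/n$. This proves (14).

Run Algorithm 2 on the models $(F,C_j)$, where $C_1=0$ and $C_j=2^{j-3}$ for $2\le j\le\lfloor\log_2T\rfloor+2$. Use $\kappa_j=r+2C_j$ and $\delta=1/T$. Given $C$, choose $j$ with $2C_j\le C\le4C_j$.

The modulus $\omega$ is nondecreasing in the budget of its second model. By (14) and Lemma 1, the last factor in Theorem 4 is therefore $O(r+C+\sqrt T+R(\mathcal B;F,C))$. ∎

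## I Continuous Domains

Let $D$ be compact and $k$ continuous. Take a finite set $D_0\subseteq D$ and a measurable map $x\mapsto[x]\in D_0$ with $\|k_x-k_{[x]}\|_k\le1/T$. For a Hölder continuous kernel on $[0,1]^d$, such as the SE or Matérn kernel, a grid with $\log|D_0|=O(d\log T)$ suffices. The RKHS unit ball on $D_0$ consists of the restrictions of the functions in $F_k$, and $|f(x)-f([x])|\le1/T$ for all $f\in F_k$.

An algorithm on $D_0$ is also an algorithm on $D$, with regret larger by at most $1$.

Conversely, given $\mathcal A$ on $D$, let $\mathcal A_0$ query $[x_t]$ whenever $\mathcal A$ requests $x_t$. Compare its run against $(f,c_t)$ with the run of $\mathcal A$ against $(f,c_t([\cdot]))$. The observation means differ by at most $1/T$ in each round, so the total variation distance between the runs is at most $1/(2\sqrt T)$. Since $0\le R_T\le2T$,
$$R(\mathcal A_0;C)\le R(\mathcal A;C)+\sqrt T+1\qquad\text{for every }C.$$

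The bound $R(\mathcal A;C)\ge\rho\sqrt T/8$ of Lemma 7 holds on $D$ with the same proof. The achievable regret curves on $D$ and $D_0$ therefore agree up to a factor $O(1/\rho)$. Theorems 8 and 11 thus carry over to $D$, with $\Gamma$ computed on $D_0$, $N=|D_0|$, and constants depending on $\rho$.
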